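\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\calL{\mathcal{L}}
\def\calH{\mathcal{H}}
\def\calS{\mathcal{S}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\title{\LARGE\bf The Consistency of Partial Observability for PDEs with a Growing Number of Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kang proved that the unobservability index of a PDE on a fixed finite dimensional space for estimation is the limit of the indices of its discretizations. The index can grow exponentially with the dimension $s$ of that space. A direct error estimate for a finite order scheme with $N$ unknowns then reaches only $s=O(\log N)$. We prove a bound on the relative error that does not contain the index. It applies to linear systems with $L^2$ outputs when the exact and discrete spaces for estimation are spanned by corresponding eigenvectors with distinct eigenvalues. For real spectra, under polynomial bounds on the modal data and errors, it gives consistency for $s$ up to a power of $N$, both for one sensor and, almost surely, for several randomly perturbed sensors. For the one dimensional heat equation with central differences and sine interpolation, consistency holds for all sensors when $s=o(N^{2/3})$. This range is sharp, and a polynomially small rank one change of the scheme can reduce it to $O(\log N)$. For a Burgers' equation with a boundary flux sensor and a spectral scheme, consistency holds for $s\le c\sqrt N$.
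\end{abstract}

\section{Introduction}
A few sensors can resolve only part of the state of a PDE. The unobservability index \cite{kangxu,kreneride} measures how well they do so on a chosen subspace $W$, the space for estimation. It is the ratio $\rho/\epsilon$ of the size of a perturbation in $W$ to the least change of output that such a perturbation causes. In practice one computes its analogue $\rho/\epsilon^N$ for a discretization with $N$ unknowns. Kang \cite{kang} proved that $\epsilon^N\to\epsilon$ for well posed schemes, and Kang, Xu and Giraldo \cite{kxg} developed the nonlinear version. In both theorems $W$ is fixed, the proof is by compactness, and no rate is given. They do not say how many modes can be analyzed on a given grid.

Growing families of modes are treated in the literature on uniform observability; see \cite{infante,ervedoza,miller} for conservative systems and \cite{lopez,boyer,luwang} for parabolic ones. That work bounds discrete observability constants independently of the mesh. Here the constant may diverge exponentially, and we ask for its value up to a factor $1+o(1)$. The ill-conditioning of heat gramians is studied in \cite{belgacem,lazar}. The closest precedent known to us for our type of estimate is in numerical linear algebra: the singular values of a Cauchy matrix are determined to high relative accuracy by its parameters \cite{demmel}. A gramian has Cauchy form for one sensor on an infinite time interval. We treat finite intervals, several sensors and Banach state spaces.

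Section \ref{sec2} explains why a direct estimate stops at logarithmically many modes, and Section \ref{sec3} fixes the setting. The main result, Theorem \ref{thm1} in Section \ref{sec4}, bounds $|\epsilon^N/\epsilon-1|$ for linear systems in terms of the errors in the eigenvalues, the sensor gains and the norm, with no factor $\rho/\epsilon$. It requires $W$ and its discrete version to be spanned by eigenvectors. In Section \ref{sec5} we find the exact range of consistency for central differences applied to the heat equation, and we show that the eigenvector hypothesis cannot be dropped. Section \ref{sec6} gives a polynomial range for one nonlinear problem, a Burgers' equation. Section \ref{sec7} verifies the hypotheses of Section \ref{sec4} for finite elements and for a wave equation.

\section{Some issues on consistency}
\label{sec2}
Consider the heat equation with a point sensor,
\begin{equation}\label{heat}
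u_t=u_{xx}\ \text{ in }(0,\pi)\times(0,T),\qquad u(0,t)=u(\pi,t)=0,\qquad y(t)=u(x_0,t).
\end{equation}
Let $W$ be the space $X_s$ spanned by $e_k=\sqrt{2/\pi}\,\sin kx$, $1\le k\le s$. For almost every $x_0$, the index grows like $e^{\kappa_0 s}$ with $\kappa_0\approx1.2$ (Theorem \ref{thm2}). So if $s\to\infty$, the statement $\epsilon^N-\epsilon\to0$ carries little information. The relevant statement is
\begin{equation}\label{consist}
\epsilon^N/\epsilon\longrightarrow1,
\end{equation}
and this is what we call consistency.

If a scheme reproduces the outputs of unit initial values with an error $N^{-\alpha}$, the triangle inequality bounds the relative error of the index by about $N^{-\alpha}\rho/\epsilon$. This is useful only for $s\lesssim\log N$. Beyond that range the error bound is far larger than the weakest output, and the order of accuracy alone does not give (\ref{consist}) (Theorem \ref{thm3}). We need a reason for the error to be small compared with the output itself. The reason used below is that an error in the eigenvalues can be written as an output injection, and an output injection changes each output by an amount proportional to that output.

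\section{Problem formulation}
\label{sec3}
We use the framework of \cite{kang}. An evolution equation on a Banach space $X$ has the output $y(t)=\calH u(t)$ with $p$ components, measured in $Y=L^2(0,T)$, $T<\infty$. An approximation scheme consists of a system of ODEs for a vector $u^N(t)$, a norm $\|\cdot\|_N$, a linear map $P^N$ that discretizes initial values, and a linear map $\Phi^N$ back to $X$. Its output is $y^N=\calH\Phi^Nu^N$. The discrete space for estimation is $W^N=P^N(W)$.

\begin{definition}
Fix $u(0)\in W$ and $\rho>0$. For $w\in W$, let $\calS(w)$ be the output from $u(0)+w$ minus the output from $u(0)$. Define $\calS^N(w)$ likewise, using the discrete solutions from $P^N(u(0)+w)$ and $P^Nu(0)$. Put
\[
\epsilon=\inf_{\|w\|_X=\rho}\|\calS(w)\|_Y,\qquad
\epsilon^N=\inf_{\|P^Nw\|_N=\rho}\|\calS^N(w)\|_Y .
\]
The unobservability indices are $\iota=\rho/\epsilon$ and $\iota^N=\rho/\epsilon^N$.
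\end{definition}
The error in the norm is
\[
\nu=\sup_{0\ne w\in W}\big|\,\|P^Nw\|_N/\|w\|_X-1\big| .
\]

\noindent{\bf Remark}. The direct estimate of Section \ref{sec2} holds for linear and nonlinear systems and for any $W$. Let $\nu\le1/2$. On the ball of radius $(1+2\nu)\rho$ in $W$, let $\Delta$ be the supremum of $\|\calS^N-\calS\|_Y$ and let $\omega$ be the modulus of continuity of $\calS$. Then
\begin{equation}\label{direct}
|\epsilon^N-\epsilon|\le\Delta+\omega(2\nu\rho).
\end{equation}
Indeed, $w\mapsto\rho w/\|P^Nw\|_N$ is a bijection between the two constraint sets, and it moves each point by at most $2\nu\rho$. This elementary bound is a quantitative form of the consistency in \cite{kang,kxg}.\\

Until Section \ref{sec6} the equation is linear, $u_t+\calL u=0$, the map $\calH$ is linear, and the scheme is $du^N/dt+A^Nu^N=0$. A source term would cancel in $\calS$ and $\calS^N$. Scalars may be real or complex, and $|\cdot|$ is the Euclidean norm.\\

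\noindent{\bf Modal Assumption}: $W$ has a basis $e_1,\dots,e_s$, $s\ge2$, with
\[
\calL e_k=\lambda_ke_k,\qquad c_k:=\calH e_k\ne0,
\]
where the $\lambda_k$ are distinct. Each $f_k=P^Ne_k$ is an eigenvector of $A^N$. We write $A^Nf_k=\mu_kf_k$ and $d_k=\calH\Phi^Nf_k$.\\

\noindent{\bf Remark}. The condition on $P^N$ is a rule for choosing $W^N$: take the invariant subspace of $A^N$ that approximates $W$. It requires no change in $A^N$ or $\Phi^N$.\\

Besides $\nu$, the errors of the scheme are measured by $\delta_k=|\mu_k-\lambda_k|$ and
\[
\sigma=\max_k\frac{|d_k-c_k|}{|c_k|},\qquad
\gamma=\max_k\sum_{j\ne k}\frac{\delta_j+\delta_k}{|\lambda_j-\lambda_k|},\qquad
\tau=\sum_k\delta_k\int_0^Te^{-t\re\lambda_k}dt .
\]
The remaining quantities depend only on the PDE and on $W$. Write $\|a\|_W=\|\sum a_ke_k\|_X$, choose $K_1,K_2>0$ with $K_1|a|\le\|a\|_W\le K_2|a|$, and put
\[
K=\frac{K_2}{K_1},\qquad \chi=\max_{j,k}\frac{|c_j|}{|c_k|},\qquad
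\Lambda=\max_k|\lambda_k|,\qquad g=\min_{j\ne k}|\lambda_j-\lambda_k| .
\]
For a vector $v$ with $p$ components, let
\[
n_k(v)=\operatorname{dist}_Y\big(ve^{-\lambda_kt},\ \operatorname{span}\{c_je^{-\lambda_jt}:j\ne k\}\big).
\]
This is a seminorm, and $n_k(c_k)>0$ because the exponents are distinct. Define
\[
\Gamma=\max_k\ \max\big\{n_k(v)/n_k(c_k):\ v\perp c_k,\ |v|\le|c_k|\big\}.
\]
Thus $\Gamma$ compares the visibility of a mode with the visibility it would have if its gain pointed in another direction. For a single sensor, $\Gamma=0$.

\section{The consistency of observability}
\label{sec4}

\begin{theorem}\label{thm1}
There are absolute constants $\eta_0,C>0$ with the following property. Suppose the Modal Assumption holds, and let
\[
\eta=\nu+\tau+K\Big(\chi+\Gamma s^5\,\frac{\Lambda+1/T}{g}\Big)(\sigma+\gamma).
\]
If $\eta\le\eta_0$, then
\[
|\epsilon^N/\epsilon-1|\le C\eta .
\]
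For one sensor, $\eta=\nu+\tau+K\chi(\sigma+\gamma)$.
\end{theorem}

No self-adjointness is assumed, and the system need not be observable on all of $X$. The proof uses an inequality of Markov type. Related inequalities are in \cite{newman,erdelyi}; we prove a form that allows arbitrary complex exponents.

\begin{lemma}\label{lem1}
If $f(t)=\sum_{k=1}^sb_ke^{-\lambda_kt}$ with vector coefficients $b_k$, then
\[
\|f'\|_Y\le Cs^3(\Lambda+1/T)\|f\|_Y
\]
with an absolute constant $C$.
\end{lemma}

{\it Proof}. We may take $f$ scalar. Divide $(0,T)$ into $\lceil sT\Lambda\rceil$ intervals of equal length $\ell$, so that $s\Lambda\le1/\ell\le s\Lambda+1/T$. By translation it suffices to work in $L^2(0,\ell)$. The operator $Vf=\int_0^tf$ has norm at most $\ell$. Put
\[
q=\prod_k(I+\lambda_kV)f=\sum_{m=0}^sE_mV^mf ,
\]
where $E_m$ are the elementary symmetric functions of the $\lambda_k$. Then $\sum|E_m|\ell^m\le(1+1/s)^s\le e$, so $\|q\|\le e\|f\|$. Also $q^{(s)}=\prod_k(d/dt+\lambda_k)f=0$, so $q$ is a polynomial of degree less than $s$. Markov's inequality in $L^2$ \cite{hst} gives $\|q'\|\le Cs^2\ell^{-1}\|q\|$. Finally $f'=q'-\sum_{m\ge1}E_mV^{m-1}f$, and the last sum has norm at most $e\ell^{-1}\|f\|$. $\square$\\

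{\it Proof of Theorem \ref{thm1}}. For exponents $\xi_k$ and gains $h_k$, write
\[
\iota(\xi,h)=\sup_{a\ne0}\ \|a\|_W\Big/\Big\|\sum_ka_kh_ke^{-\xi_kt}\Big\|_Y .
\]
Then $\iota=\iota(\lambda,c)$ and $\iota^N=(1+O(\nu))\,\iota(\mu,d)$. We pass from $(\mu,d)$ to $(\lambda,c)$ in three steps. All implied constants are absolute and $\eta_0$ is small. Note that $\sigma+\gamma\le\eta$. A matrix of Euclidean operator norm $r$ has norm at most $Kr$ for $\|\cdot\|_W$.

{\it Step 1: the eigenvalues.} We move them by output injection, the classical device of pole placement \cite{kailath}. Define row vectors $l_j=(\lambda_j-\mu_j)d_j^*/|d_j|^2$ and a matrix $R$ by
\[
R_{jj}=1,\qquad R_{jk}=\frac{l_jd_k}{\lambda_j-\mu_k}\quad(j\ne k).
\]
Then $(\lambda_j-\mu_k)R_{jk}=l_jd_k$ for all $j,k$, including $j=k$. For $j\ne k$ we have $\delta_k\le\gamma|\lambda_j-\lambda_k|$, so
\begin{equation}\label{Rbound}
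|R_{jk}|\le\frac{2\delta_j}{|\lambda_j-\lambda_k|}\,\frac{|d_k|}{|d_j|}.
\end{equation}
The absolute row and column sums of $R-I$ are at most $4\chi\gamma$. Hence its Euclidean operator norm is at most $4\chi\gamma$, and $R$ is invertible.

Define $\tilde d_j$ by $d_k=\sum_jR_{jk}\tilde d_j$, and let $M=\max_j|\tilde d_j|/|d_j|$. By (\ref{Rbound}), $|\tilde d_k-d_k|\le2\gamma M|d_k|$. Therefore $M\le1+2\gamma M$, and
\begin{equation}\label{dtilde}
M\le2,\qquad|\tilde d_k-d_k|\le4\gamma|d_k| .
\end{equation}

Let $y^N=\sum b_kd_ke^{-\mu_kt}$ and $z_j(t)=\sum_kR_{jk}b_ke^{-\mu_kt}$. Then
\[
y^N=\sum_j\tilde d_jz_j,\qquad z_j'+\lambda_jz_j=l_jy^N,\qquad z(0)=Rb .
\]
Variation of constants gives
\[
y^N(t)=\tilde y(t)+\int_0^t\sum_j\tilde d_jl_je^{-\lambda_j(t-t')}y^N(t')\,dt',\qquad
\tilde y=\sum_j(Rb)_j\tilde d_je^{-\lambda_jt}.
\]
By (\ref{dtilde}) the kernel has $L^1(0,T)$ norm at most $2\tau$. Young's inequality yields $\|\tilde y-y^N\|_Y\le2\tau\|y^N\|_Y$ for every $b$. Consequently
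\begin{equation}\label{step1}
\iota(\mu,d)=\big(1+O(\tau+K\chi\gamma)\big)\,\iota(\lambda,\tilde d).
\end{equation}

{\it Step 2: the lengths of the gains.} By (\ref{dtilde}), $|\tilde d_k-c_k|\le\sigma'|c_k|$ with $\sigma'=\sigma+8\gamma$. So $\tilde d_k=m_k(c_k+v_k)$, where
\[
|m_k-1|\le\sigma',\qquad v_k\perp c_k,\qquad|v_k|\le2\sigma'|c_k| .
\]
Absorbing $m_k$ into the coefficients gives
\begin{equation}\label{step2}
\iota(\lambda,\tilde d)=\big(1+O(K\sigma')\big)\,\iota(\lambda,c+v).
\end{equation}
If $p=1$, then $v_k=0$ and the proof is complete.

{\it Step 3: the directions of the gains.} Put $\phi_k=c_ke^{-\lambda_kt}$ and $\beta_k=n_k(c_k)$. The definition of $\beta_k$ implies
\begin{equation}\label{coef}
\|a\|_*:=\max_k\beta_k|a_k|\le\Big\|\sum_ka_k\phi_k\Big\|_Y,\qquad\frac1{\beta_k}\le\frac{\iota}{K_1}.
\end{equation}
For the second inequality, use a vector with $a_k=1$ whose output has norm $\beta_k$.

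Take a best approximation in the definition of $n_k(v_k)$:
\[
v_ke^{-\lambda_kt}=\sum_{j\ne k}Z_{jk}\phi_j+r_k,\qquad\|r_k\|_Y\le2\sigma'\Gamma\beta_k,
\]
and set $Z_{kk}=0$. Applying $d/dt+\lambda_k$ removes the left side and gives
\[
r_k'+\lambda_kr_k=\sum_{j\ne k}Z_{jk}(\lambda_j-\lambda_k)\phi_j .
\]
Apply Lemma \ref{lem1} to $r_k$, and (\ref{coef}) to the right side. Since $g\le2\Lambda$, we obtain
\[
\|r_k\|_Y\le\zeta\beta_k,\qquad\beta_j|Z_{jk}|\le\zeta\beta_k,\qquad
\zeta=C\sigma'\Gamma s^3(\Lambda+1/T)/g .
\]
In particular $\|Za\|_*\le s\zeta\|a\|_*$. Here $Ks^{3/2}\zeta=O(\eta)$, so we may assume $s\zeta\le1/2$.

Let $y=\sum a_k\phi_k$ have norm $1$, and put $b=(I+Z)^{-1}a$. Then $\|b\|_*\le2$ and $\|b-a\|_*\le2s\zeta$. Moreover
\[
\sum_kb_k(c_k+v_k)e^{-\lambda_kt}=y+\sum_kb_kr_k,\qquad\Big\|\sum_kb_kr_k\Big\|_Y\le2s\zeta .
\]
By (\ref{coef}),
\[
\|b-a\|_W\le K_2\sqrt s\,\|b-a\|_*\max_k\beta_k^{-1}\le2Ks^{3/2}\zeta\,\iota .
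\]
The map $a\mapsto b$ is a linear bijection, and the supremum of $\|a\|_W$ over these $a$ is $\iota$. Hence
\[
\iota(\lambda,c+v)=\big(1+O(Ks^{3/2}\zeta)\big)\,\iota .
\]
Together with (\ref{step1}) and (\ref{step2}), this proves the theorem. $\square$\\

Although $\Gamma$ is a ratio of distances that may be exponentially small, it is typically of polynomial size. This gives the following result.

\begin{corollary}\label{cor1}
Consider a real system with eigenpairs $(\lambda_k,e_k)_{k\ge1}$ whose eigenvalues are real, distinct and bounded below. Let $W=\operatorname{span}\{e_1,\dots,e_s\}$. Suppose there are $m,\alpha,C_0>0$ such that
\[
K,\ \Lambda,\ 1/g,\ \max_{k\le s}|c_k|\ \le C_0s^m\qquad\text{for all }s\ge2 .
\]
Whenever $C_0s^mN^{-\alpha}\le1$, suppose that the Modal Assumption holds and
\[
\nu,\ \max_{k\le s}\delta_k,\ \max_{k\le s}|d_k-c_k|\ \le C_0s^mN^{-\alpha}.
\]
Assume one of the following.
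\begin{itemize}
\item[(a)] $p=1$ and $|c_k|\ge k^{-m}/C_0$.
\item[(b)] $p$ is arbitrary and $c_k=\bar c_k+k^{-m_1}\xi_k$, where $0\le m_1\le m$, the $\bar c_k$ are fixed, and the $\xi_k$ are independent standard Gaussian vectors in $\R^p$. In this case $C_0$ may be random.
\end{itemize}
Then, almost surely in case (b), there is a constant $C$ independent of $s$ and $N$ such that
\[
|\epsilon^N/\epsilon-1|\le Cs^{7m+11}N^{-\alpha}
\]
whenever the right side is at most $1$.
\end{corollary}

{\it Proof}. In case (b) we condition on all gains but one, as in the smoothed analysis of matrices \cite{sst}. Fix $k\le s$. The quadratic form $n_k^2$ depends only on the $c_j$ with $j\ne k$. If $\theta$ is a unit eigenvector for its largest eigenvalue, then
\[
n_k(c_k)\ge|\theta\cdot c_k|\max_{|v|=1}n_k(v).
\]
Given the other gains, $\theta\cdot c_k$ is Gaussian with standard deviation at least $s^{-m}$. So $|\theta\cdot c_k|<s^{-m-3}$ has probability at most $s^{-3}$. Sum over $k\le s$ and apply the Borel--Cantelli lemma. Almost surely, for all large $s$,
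\[
\min_{k\le s}|c_k|\ge s^{-m-3},\qquad\Gamma\le C_0s^{2m+3}.
\]
The remaining values of $s$ affect only the constants, because all $c_k$ are nonzero. In case (a) the same bounds hold up to constants, with $\Gamma=0$.

In both cases $\chi\le Cs^{2m+3}$ and $\sigma+\gamma+\tau\le Cs^{2m+3}N^{-\alpha}$. Thus $\eta\le Cs^{7m+11}N^{-\alpha}$, and Theorem \ref{thm1} applies. $\square$

\section{The gramian of the heat equation}
\label{sec5}
We return to (\ref{heat}), with $X=L^2(0,\pi)$ and a general linear output $\calH$. Discretize by central differences on the $N-1$ interior points of the grid with step $h=\pi/N$. Let $P^N$ be sampling, let $\Phi^N$ be interpolation in $X_{N-1}$, and let $\|\cdot\|_N=\|\Phi^N\cdot\|_X$. On $X_s$ with $s<N$ we have $\nu=0$, $d_k=c_k$, and
\[
\lambda_k=k^2,\qquad\mu_k=F(k^2),\qquad F(z)=2h^{-2}\big(1-\cos(h\sqrt z)\big).
\]
Write $y_w$ and $y_w^N$ for the exact and discrete outputs from $w$. Let $\vartheta\approx0.734$ be the root in $(0,1)$ of $\arctan(1/\vartheta)=\operatorname{artanh}\vartheta$, and put
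\[
\kappa_0=\log\frac{1+\vartheta^2}{1-\vartheta^2}\approx1.205,\qquad
\kappa_1=\frac{\vartheta^2}{6}\Big(1-\vartheta\arctan\frac1\vartheta\Big)\approx0.028 .
\]

\begin{theorem}\label{thm2}
(a) There is a constant $C_T$, depending only on $T$, such that whenever $C_Ts^3h^2\le1$,
\[
\|y_w^N-y_w\|_Y\le C_Ts^3h^2\,\|y_w\|_Y
\]
for every $w\in X_s$ and every linear $\calH$ with any number of components. Hence $|\epsilon^N-\epsilon|\le C_Ts^3h^2\epsilon$ for every subspace $W\subset X_s$.

(b) Let $p=1$ and $W=X_s$, and suppose $c_k\ne0$ and $\log|c_k|=o(k)$. Let $s\to\infty$ with $s<N$. Then $\iota=e^{(\kappa_0+o(1))s}$. If $s^3h^2\to b\in[0,\infty]$, then
\[
\epsilon^N/\epsilon\longrightarrow e^{-\kappa_1b}.
\]
In particular, consistency holds if and only if $s=o(N^{2/3})$.
\end{theorem}

By the min-max principle, part (a) gives relative accuracy for every eigenvalue of the gramian. The hypothesis of (b) holds for the sensor $u(x_0,t)$ for almost every $x_0$.

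We use the classical consequence of Cauchy's determinant: for distinct $\xi_j>0$,
\begin{equation}\label{cauchy}
\operatorname{dist}_{L^2(0,\infty)}\big(e^{-\xi_kt},\operatorname{span}_{j\ne k}e^{-\xi_jt}\big)=\frac1{\sqrt{2\xi_k}\,\Pi_k(\xi)},\qquad
\Pi_k(\xi)=\prod_{j\ne k}\frac{\xi_j+\xi_k}{|\xi_j-\xi_k|}.
\end{equation}
Estimates like those of the next lemma are known \cite{fattorini,lopez}. We include a proof of the form we need.

\begin{lemma}\label{lem2}
Let $y=\sum_{k=0}^sa_ke^{-\xi_kt}$, where either $\xi_k=k^2$, or $\xi_k=F(k^2)$ and $s\le N/2$. The following hold uniformly in $s$, $N$ and $a$.
\begin{itemize}
\item[(i)] $\|e^{-\beta t}y\|_{L^2(0,\infty)}\le(1+o(1))\|y\|_Y$ as $\beta\to\infty$.
\item[(ii)] $|a_k|\le C_Te^{Ck}\|y\|_Y$. If $a_0=0$, then $\|y\|_{L^2(0,\infty)}\le C_T\|y\|_Y$.
\end{itemize}
\end{lemma}

{\it Proof}. In both cases $k^2/2\le\xi_k\le k^2$ and $|\xi_j-\xi_k|\ge(j-k)^2/2$. For $\beta\ge1$ it follows that
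\[
\Pi_k(\xi+\beta)\le\prod_{n\ge1}\Big(1+\frac{4(k^2+\beta)}{n^2}\Big)^2\le e^{4\pi\sqrt{k^2+\beta}} .
\]
By (\ref{cauchy}), $|a_k|\le e^{C(k+\sqrt\beta)}\|e^{-\beta t}y\|_{L^2(0,\infty)}$. Hence
\[
\|e^{-\beta t}y\|_{L^2(T,\infty)}\le\|e^{-\beta t}y\|_{L^2(0,\infty)}\sum_{k\ge0}e^{C(k+\sqrt\beta)-(k^2/2+\beta)T}.
\]
The sum tends to zero as $\beta\to\infty$, which proves (i). Fixing a large $\beta$ gives the bound on $a_k$. Summing that bound against $e^{-k^2T/2}$ controls $\|y\|_{L^2(T,\infty)}$ when $a_0=0$. $\square$\\

{\it Proof of Theorem \ref{thm2}(a)}. It suffices to treat one component $y=\sum_{k=1}^sa_ke^{-k^2t}$. We adapt the contour argument of Newman \cite{newman}. Put
\[
S=\sum_{k\le s}k^2,\qquad B(z)=\prod_{k\le s}\frac{z-k^2}{z+k^2},\qquad U(z)=\sum_{k\le s}\frac{a_k}{z-k^2}.
\]
We may assume $h^2S\le1/4$. Let $\mathcal C$ be the boundary of the region $(\im z)^2/(2S)\le\re z\le2S$. It encloses all the points $k^2$. On $\mathcal C$,
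\[
|B(z)|^{-2}=\prod_k\Big(1+\frac{4k^2\re z}{|z-k^2|^2}\Big)\le e^8,
\]
because $|z-k^2|^2\ge2S\re z$ on the parabola and $|z-k^2|\ge S$ on the segment. Also $|z|^2\le4S\re z$ and $h^2|z|\le1$ on $\mathcal C$. The power series of $F$ therefore gives
\begin{equation}\label{Fbound}
|F(z)-z|\le h^2|z|^2/4\le h^2S\re z .
\end{equation}

For $\psi\in Y$, let $G(z)=\int_0^Te^{-zt}\psi(t)\,dt$. By residues,
\[
\int_0^T(y^N-y)\psi\,dt=\frac1{2\pi i}\oint_{\mathcal C}U(z)\big(G(F(z))-G(z)\big)\,dz .
\]
For $f$ in the Hardy space $H^2$ of the right half plane, let $f^*(\omega)$ be the supremum of $|f(z)|$ over the cone $|\im z-\omega|\le\re z$. The maximal theorem \cite{garnett} states that $\|f^*\|_{L^2(\R)}\le C\|f\|_{H^2}$.

The disc of radius $\frac12\re z$ about $z$ lies in the cone with vertex $i\im z$. So (\ref{Fbound}) and Cauchy's estimate give
\[
|G(F(z))-G(z)|\le4h^2S\,G^*(\im z)\qquad\text{on }\mathcal C .
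\]
The function $BU$ belongs to $H^2$. Since $|B|=1$ on the imaginary axis, its norm is a constant times $\|y\|_{L^2(0,\infty)}$. On $\mathcal C$ we have $|U(z)|\le e^4(BU)^*(\im z)$ and $|dz|\le\sqrt5\,|d\im z|$, and each value of $\im z$ is taken at most twice. The Cauchy--Schwarz inequality now yields
\[
\|y^N-y\|_Y\le Ch^2S\,\|y\|_{L^2(0,\infty)}.
\]
Since $S\le s^3$, Lemma \ref{lem2}(ii) completes the proof. $\square$\\

{\it Proof of Theorem \ref{thm2}(b)}. For exponents $\xi$, the gramian on $(0,\infty)$ has entries $c_jc_k/(\xi_j+\xi_k)$. By Cauchy's formula its inverse, after conjugation by a diagonal matrix of signs, is
\[
Q(\xi)_{jk}=\frac{2\sqrt{\xi_j\xi_k}}{\xi_j+\xi_k}\sqrt{q_j(\xi)q_k(\xi)},\qquad
q_k(\xi)=\frac{2\xi_k\Pi_k(\xi)^2}{c_k^2}.
\]
The index on $(0,\infty)$ is $I(\xi)=\|Q(\xi)\|^{1/2}$.

We have $\Pi_k(\lambda)=\prod_{j\le s}(j^2+k^2)/\big((s-k)!\,(s+k)!\big)$. Stirling's formula and comparison of the sum with an integral give, uniformly in $k\le s$,
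\begin{equation}\label{qk}
q_k(\lambda)=e^{2s\Psi(k/s)+o(s)},\qquad\Psi(r)=\int_0^1\log\frac{x^2+r^2}{|x^2-r^2|}\,dx .
\end{equation}
The derivative $\Psi'(r)=2\arctan(1/r)-2\operatorname{artanh}r$ is strictly decreasing, and $\Psi(r)=\log\frac{1+r^2}{1-r^2}+r\Psi'(r)$. So $\Psi$ has its unique maximum $\kappa_0$ at $\vartheta$.

To compare $\mu$ with $\lambda$, put $M(x)=2(1-\cos\sqrt x)/x$, so that $\mu_k=k^2M(h^2k^2)$. Direct computation and Cauchy's mean value theorem give, for $j\ne k$,
\begin{equation}\label{factor}
\frac{\mu_j+\mu_k}{\mu_j-\mu_k}\cdot\frac{j^2-k^2}{j^2+k^2}=1+\frac{2h^2j^2k^2}{j^2+k^2}\,\varphi(x),\qquad\varphi=\frac{-M'}{(xM)'},
\end{equation}
for some $x\in(0,s^2h^2)$. The function $\varphi$ has a positive lower bound on $[0,\pi^2)$, and $\varphi(x)=1/12+O(x)$ near zero. If $b<\infty$, then uniformly in $k$,
\begin{equation}\label{logPi}
\log\frac{\Pi_k(\mu)}{\Pi_k(\lambda)}=\frac b6\int_0^1\frac{x^2(k/s)^2}{x^2+(k/s)^2}\,dx+o(1).
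\end{equation}

Now let $\xi=\lambda$, or let $\xi=\mu$ with $b<\infty$. Put $\beta=\sqrt s$. Then
\begin{equation}\label{shift}
0\le\log\frac{q_k(\xi+\beta)}{q_k(\xi)}\le\frac{\beta}{\xi_k}+\sum_j\frac{4\beta}{\xi_j+\xi_k}\le\frac{C\sqrt s}{k}.
\end{equation}
So both $\xi$ and $\xi+\beta$ satisfy the asymptotics (\ref{qk}). There are therefore $\varepsilon_s\to0$ such that the set $J=\{k:|k/s-\vartheta|\le\varepsilon_s\}$ carries all but a fraction $o(1)$ of the trace of $Q$, for each of these sequences.

On $J\times J$ we have $Q_{jk}=(1+o(1))\sqrt{q_jq_k}$. Testing $Q$ on the vector $(\sqrt{q_k})_{k\in J}$, and using $\|Q\|\le\operatorname{tr}Q$, we find
\begin{equation}\label{trace}
\|Q\|\sim\operatorname{tr}Q\sim\sum_{k\in J}q_k .
\end{equation}
By (\ref{shift}), $I(\xi+\beta)\sim I(\xi)$. By Lemma \ref{lem2}(i), the index on $(0,T)$ lies between $I(\xi)$ and $(1+o(1))I(\xi+\beta)$. Thus $\iota\sim I(\lambda)=e^{(\kappa_0+o(1))s}$. If $b<\infty$, also $\iota^N\sim I(\mu)$. On $J$ the right side of (\ref{logPi}) tends to $\kappa_1b$, so (\ref{trace}) gives $\iota^N/\iota\to e^{\kappa_1b}$.

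Finally let $b=\infty$. All the factors (\ref{factor}) are at least $1$. Those with $j\ge s/2$ give $\Pi_k(\mu)\ge e^{cs^3h^2}\Pi_k(\lambda)$ for $k\in J$, with some $c>0$. Since $4/\pi^2\le\mu_k/\lambda_k\le1$, the ratio $Q(\mu)_{jk}/Q(\lambda)_{jk}$ tends to infinity uniformly on $J\times J$. The same test vector as before shows that $I(\mu)/I(\lambda)\to\infty$. As $\iota^N\ge I(\mu)$, the proof is complete. $\square$\\

The next result shows that the logarithmic range of Section \ref{sec2} is the true range when only the order of accuracy is known. In particular, the Modal Assumption cannot be replaced by an approximate version with an error of order $N^{-\alpha}$.

\begin{theorem}\label{thm3}
Let $\calH u=u(x_0)$, where $\sin kx_0\ne0$ and $\log|\sin kx_0|=o(k)$. Let $\alpha>0$ and $W=X_s$, with $s/\log N\to\ell\in(0,\infty)$. Replace $P^N$ on $W$ by $P^N(I+E_N)$, where $E_N:X_s\to X_{N-1}$ is linear and $\|E_N\|\le N^{-\alpha}$.
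\begin{itemize}
\item[(a)] If $\ell<\alpha/\kappa_0$, then $\epsilon^N/\epsilon\to1$ for every choice of $E_N$.
\item[(b)] If $\ell>\alpha/\kappa_0$, there are $E_N$ of rank one for which $\epsilon^N/\epsilon\to\infty$.
\end{itemize}
\end{theorem}

{\it Proof}. By Theorem \ref{thm2}(b), $\iota=N^{\kappa_0\ell+o(1)}$. The discrete output map on $X_{N-1}$ is bounded uniformly in $N$, because $|c_k|\le1$ and $\sum1/\mu_k\le C$. With Theorem \ref{thm2}(a) this gives, in case (a),
\[
|\epsilon^N/\epsilon-1|\le C(s^3h^2+N^{-\alpha}+N^{-\alpha}\iota)\to0 .
\]

For (b), let $\varsigma_1\le\varsigma_2$ be the two smallest singular values of the map $w\mapsto y_w$ from $X_s$ to $L^2(0,\infty)$. Let $v$ be a unit singular vector for $\varsigma_1$. We showed that $1/\varsigma_1\sim\iota$, and (\ref{trace}) implies $1/\varsigma_2=o(\iota)$. Choose $n\in\{s^2,s^2+1\}$ with $|\sin nx_0|\ge\frac12|\sin x_0|$, and set
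\[
E_Nw=N^{-\alpha}\langle w,v\rangle e_n .
\]
Let $y$ be the exact output from $w+E_Nw$, and let $\|y\|$ denote its norm in $L^2(0,\infty)$. Since $n^3h^2\to0$, Theorem \ref{thm2}(a) and Lemma \ref{lem2}(ii) show that the discrete output has norm at least $c\|y\|$ in $Y$.

For large $s$ we have $\prod_{k\le s}(n^2-k^2)/(n^2+k^2)\ge1/2$. So by (\ref{cauchy}) the term of $y$ with exponent $n^2$ has norm at most $2\|y\|$, and $\|y_w\|\le3\|y\|$. Therefore
\[
|\langle w,v\rangle|\le Cs^2N^\alpha\|y\|,\qquad\|w-\langle w,v\rangle v\|_X\le3\|y\|/\varsigma_2 .
\]
It follows that $\iota^N\le C(s^2N^\alpha+1/\varsigma_2)=o(\iota)$. $\square$\\

\noindent{\bf Remark}. The term containing $\Gamma$ cannot be deleted from Theorem \ref{thm1}. In the setting of (b), write $v=\sum v_ke_k$, and choose a unit vector $\psi\in\operatorname{span}\{e_{s+1},e_{s+2}\}$ with $\psi(x_0)=0$. Add the second sensor $u(x_0)+\langle u,\psi\rangle$. It agrees with the first on $W$, so $\iota$ changes only by the factor $1/\sqrt2$. Take a scheme with $\mu_k=k^2$, $\nu=0$ and
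\[
\Phi^Nf_k=e_k+N^{-\alpha}(k^2+1)v_k\psi .
\]
Then $\tau=\gamma=0$ and $K\chi\sigma=N^{-\alpha+o(1)}$. The difference of the two discrete outputs, integrated against $e^{-t}$ over $(0,\infty)$, equals $N^{-\alpha}\langle w,v\rangle$. The first output controls $\varsigma_2\|w-\langle w,v\rangle v\|_X$. By Lemma \ref{lem2}(ii), $\iota^N\le C(N^\alpha+1/\varsigma_2)=o(\iota)$.

\section{A nonlinear system}
\label{sec6}
Spaces of eigenvectors are not invariant under a nonlinear flow in general, so Theorem \ref{thm1} does not apply. A polynomial range can still be obtained from (\ref{direct}) if the scheme converges exponentially and the index is at most exponential in $s$. We carry this out for
\[
u_t+uu_x=u_{xx},\qquad u(0,t)=u(\pi,t)=0,\qquad
y(t)=\big(u_x(0,t),u(x_1,t),\dots,u(x_{p-1},t)\big),
\]
where $p\ge1$ and the points $x_i$ are arbitrary. The scheme is the Galerkin method in $X_N$ with the $L^2$ norm, and $W=X_s$ with $s\le N$.

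\begin{theorem}\label{thm4}
Suppose $u(0)\in W$ and $\|u(0)\|_{L^2}+\rho\le R$. There are $c,C>0$, depending only on $R$, $T$ and $p$, such that
\[
\iota\le e^{Cs},\qquad|\epsilon^N/\epsilon-1|\le\rho^{-1}e^{Cs-cN/s}.
\]
In particular, for fixed $\rho$, consistency holds uniformly for $s\le c'\sqrt N$ whenever $c'<\sqrt{c/C}$.
\end{theorem}

{\it Proof}. Norms without a subscript are those of $L^2(0,\pi)$.

We first bound the index. By the Cole--Hopf transformation, $u=-2\phi_x/\phi$, where $\phi$ solves the heat equation with Neumann conditions and initial value $\exp(-\frac12\int_0^xu(x',0)\,dx')$. By the maximum principle, $\phi$ lies between positive constants depending on $R$. At $x=0$ we have $u_x=-2\phi_t/\phi$, so
\[
\phi(0,t)=\exp\Big(-\frac12\int_0^ty_1\Big).
\]
Let $\hat\phi$ correspond to the initial value $u(0)+w$, where $w\in W$ and $\|w\|=\rho$. Then $|\hat\phi(0,t)-\phi(0,t)|\le C\|\calS(w)\|_Y$.

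Write the initial value of $\hat\phi-\phi$ as $\psi=\sum_{k\ge0}\psi_k\cos kx$. The series converges absolutely, and the difference above equals $\sum\psi_ke^{-k^2t}$. Lemma \ref{lem2}(ii), applied to partial sums, gives
\[
|\psi_k|\le Ce^{Ck}\|\calS(w)\|_Y .
\]
Next, $|\psi(x)|$ is comparable to $|\int_0^xw|$. Hence $\|\psi\|\ge c\rho/s$ and $\|\psi\|_{L^\infty}\le C\rho$. The identity $\psi_x=-\frac12\big(w\hat\phi(\cdot,0)+u(0)\psi\big)$ gives $\|\psi_x\|\le C\rho$. For a large constant $C_1$, the modes $k\le C_1s$ therefore carry at least half of $\|\psi\|$. Thus $\rho\le e^{Cs}\|\calS(w)\|_Y$.

We now bound the error of the scheme for any initial value in $W$ of norm at most $R$. Following Foias and Temam \cite{foias}, extend the functions oddly and periodically and put $U=e^{(r_0+t)|D|}u^N$, where $r_0\ge0$ and $|D|e_k=ke_k$. The Fourier coefficients of $U$ have $\ell^1$ norm at most $C\|U\|^{1/2}\|U_x\|^{1/2}$. Therefore
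\[
\frac12\frac d{dt}\|U\|^2+\|U_x\|^2\le\|U\|\|U_x\|+C\|U\|^{3/2}\|U_x\|^{3/2},
\]
and $\frac d{dt}\|U\|^2\le C(\|U\|^2+\|U\|^6)$. So there is $t_0=t_0(R)\in(0,1]$ such that $\|U(0)\|\le eR$ implies $\|U(t)\|\le2eR$ on $[0,t_0]$.

For $t\le t_0$ use this with $r_0=1/s$. For $t>t_0$ use it from time $t-t_0$ with $r_0=0$, noting that $\|u^N\|\le R$ by the energy identity. We obtain
\[
\|e^{t_0|D|/s}u^N(t)\|\le2eR\qquad(t\ge0).
\]
Letting $N\to\infty$ gives the same bound for $u$. Hence $\bar u=(u+u^N)/2$ satisfies $\|\bar u\|\le R$ and $\|\bar u_x\|\le Cs$. Also the part $r$ of $u^Nu^N_x$ orthogonal to $X_N$ satisfies $\|r\|\le CN^2e^{-t_0N/s}$.

The error $z=u-u^N$ solves $z_t-z_{xx}+(\bar uz)_x=-r$ with zero initial value. Multiply by $z$ and use
\[
\Big|\int\bar uzz_x\Big|\le CR\|z\|^{1/2}\|z_x\|^{3/2}.
\]
Gronwall's inequality bounds $z_x$ in $L^2(0,T;L^2)$ by $C\sup_t\|r\|$. Multiply next by $z_{xx}$ and use $\|(\bar uz)_x\|\le Cs\|z_x\|$. This bounds $z_{xx}$ in the same space by $Cs\sup_t\|r\|$.

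Each component of the output error is at most $C\|z_{xx}\|$. Since $\nu=0$, (\ref{direct}) gives
\[
|\epsilon^N-\epsilon|\le CN^3e^{-t_0N/s}\le Cs^3e^{-t_0N/(2s)} .
\]
Dividing by $\epsilon\ge\rho e^{-Cs}$ completes the proof. $\square$

\section{Examples}
\label{sec7}

\noindent{\bf Example 1} (finite elements in any dimension). Let $\calL$ be the Dirichlet Laplacian on a convex polytope in $\R^n$, with simple eigenvalues and $1/g$ bounded by a power of $s$. This includes almost every box. Indeed the eigenvalues of a box are $\sum\theta_ik_i^2$, and for almost every $\theta$ one has $|\theta\cdot z|\ge c|z|^{-n}$ for all nonzero integer vectors $z$.

Use conforming linear elements on quasi-uniform, shape regular meshes of size $h$. Let $e_k$ and $f_k$ be orthonormal eigenfunctions in $L^2$, so that $K=1$ and $\nu=0$. The exact and Galerkin solution operators differ by $O(h^2)$ in the $L^2$ operator norm \cite{strang}. By perturbation theory for self-adjoint operators, $\delta_k$ and $\|f_k-e_k\|$ are at most $h^2$ times a power of $s$, with suitable signs, once that product is small.

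Take any $p$ bounded sensors, and add $k^{-m_1}\xi_k$ to their gains, with $m_1>1/2$. The sensors remain bounded almost surely, and Corollary \ref{cor1}(b) applies with $\alpha=2/n$. The index is almost surely consistent for $s$ up to a positive power of $N$. $\square$\\

\noindent{\bf Example 2} (elements of degree $r$ on arbitrary meshes). Let $\calL u=-(au')'+qu$ on $(0,\pi)$, with smooth positive $a,q$, Neumann conditions, and $\calH u=u(0)$. Use continuous piecewise polynomials of degree $r\ge1$ on any mesh with largest cell $h$. Let $e_k$ and $f_k$ be the orthonormal eigenfunctions in increasing order of eigenvalue, signed so that $c_k,d_k\ge0$. We claim that
\begin{equation}\label{fem}
s^{2r+1}h^{2r}\log s\to0\quad\Longrightarrow\quad\epsilon^N/\epsilon\to1 .
\end{equation}

Let $\lambda_j'$ and $\mu_j'$ be the exact and discrete eigenvalues with a Dirichlet condition at $0$. Sturm--Liouville asymptotics and interlacing \cite{levitan} give $\lambda_k\asymp k^2$, $c_k\asymp1$, and
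\[
|\lambda_j-\lambda_k|\ge c|j-k|(j+k),\qquad|\lambda_j'-\lambda_k|\ge c(1+|j-k|)(j+k).
\]
For $jh$ below a fixed constant, the Galerkin estimate \cite[Section 6.3]{strang} is
\[
0\le\mu_j-\lambda_j\le Cj^2(jh)^{2r},
\]
and the same holds for $\mu_j'-\lambda_j'$. Choose integers $M$ with $M/s\to\infty$ and $\beta:=M^{2r+1}h^{2r}\log M\to0$. Then $\nu=0$, $K=1$, $\chi=O(1)$ and $\tau+\gamma=O(\beta)$. It remains to show $\sigma\to0$.

In a nodal basis, Cramer's rule gives
\[
G_h(z):=\sum_{j\le N}\frac{d_j^2}{\mu_j-z}=G_h(0)\,\frac{\prod_{j<N}(1-z/\mu_j')}{\prod_{j\le N}(1-z/\mu_j)} .
\]
As $h\to0$, $G_h(0)$ tends to the value $G>0$ of the Green's function at $(0,0)$. Take the residue at $\mu_k$, $k\le s$. Since $\mu_j\le\mu_j'\le\mu_{j+1}$, the combined contribution of the factors with $j>M$ lies between $1$ and $(1-\mu_k/\mu_{M+1})^{-1}$. Hence
\[
d_k^2=G_h(0)\,\mu_k\,\frac{\prod_{j\le M}(1-\mu_k/\mu_j')}{\prod_{j\le M,\,j\ne k}(1-\mu_k/\mu_j)}\,\big(1+O(s^2/M^2)\big).
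\]
Letting $h\to0$ with $k,M$ fixed gives the same formula for $c_k^2$, with $G,\lambda,\lambda'$ in place of $G_h(0),\mu,\mu'$. Corresponding factors differ by a relative amount
\[
O\big((Mh)^{2r}(j+k)/(1+|j-k|)\big),
\]
and these amounts sum to $O(\beta)$. So $d_k/c_k\to1$ uniformly in $k\le s$, and Theorem \ref{thm1} proves (\ref{fem}). $\square$\\

\noindent{\bf Example 3} (complex eigenvalues). Consider the wave equation on $(0,\pi)$ with Dirichlet conditions and output $u_x(\pi,t)$. Discretize it by central differences as in \cite{infante}, with the one-sided difference as output and the exact and discrete energy norms. Let $W$ be spanned by the modes $\pm1,\dots,\pm s$. For normalized eigenvectors,
\[
\lambda_{\pm k}=\pm ik,\qquad\mu_{\pm k}=\pm\frac{2i}h\sin\frac{kh}2,\qquad\frac{d_{\pm k}}{c_{\pm k}}=\cos\frac{kh}2 ,
\]
and $K=\chi=1$, $\nu=0$. Thus $\tau=O(Ts^4h^2)$ and $\sigma+\gamma=O(s^4h^2)$. Theorem \ref{thm1} gives consistency for $s=o(h^{-1/2})$ and every $T>0$. This includes $T<2\pi$, where the PDE is not exactly observable. $\square$

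\section{Conclusions}
For linear systems with modal spaces for estimation, the relative error of the unobservability index is controlled by modal errors, and the size of the index does not enter. Under polynomial bounds on the modal data, this extends consistency from a fixed number of modes to a power of the number of unknowns. For the heat equation with central differences the exact range is $s=o(N^{2/3})$, while nearby schemes without the modal structure can fail at $s\asymp\log N$. We do not claim that the exponents in Corollary \ref{cor1}, Theorem \ref{thm4} or the examples are optimal. Two questions remain open here: the range for several point sensors under a general scheme, and the range for nonlinear equations under schemes of finite order.

\end{document}
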